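\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\Wsm}{\mathcal{W}_{\mathrm{smooth}}}
\newcommand{\Wset}{\mathcal{W}_{\mathrm{sets}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
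\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{How many logarithms\\ the last iterate of SGD must pay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The randomized Kaczmarz algorithm is stochastic gradient descent (SGD) on a consistent linear system. In 2026, Derezi\'nski and Dong proved that its last iterate has error $O(1/T)$ after $T$ steps. We determine what becomes of this rate without linearity. For smooth convex losses with a common minimizer, and any fixed stable step size, the worst-case error is $\Theta\big(\frac{\log^3T}{T\log\log T}\big)$. For random projections onto convex sets, it is $\Theta\big(\frac{\log^2T}{T}\big)$. The first rate improves an upper bound of Schliserman and Koren, and the lower bounds answer their question of whether logarithms are necessary. In the linear case, we prove the Derezi\'nski--Dong operator inequality with a smaller constant under a weaker hypothesis.
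\end{abstract}

\section{Introduction}

Many machine learning models are large enough to fit all of their training data at once. In this \emph{interpolation regime}, stochastic gradient descent (SGD) converges with a constant step size, and for smooth convex losses a short argument shows that the average of the first $T$ iterates has error $O(1/T)$. In practice, however, one keeps the last iterate. How much can be lost by doing so?

The basic example is the method of Kaczmarz \cite{kaczmarz} for a consistent linear system, which repeatedly projects the current point onto the solution set of one equation. Strohmer and Vershynin \cite{sv} analyzed it under random sampling, with a rate governed by a condition number, and Needell, Srebro and Ward \cite{nsw} identified it as SGD. Two successive generalizations lead from this example to the general theory. The first replaces the hyperplanes by closed convex sets with a common point. The second replaces the squared distances to those sets by arbitrary smooth convex losses with a common minimizer.

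Last-iterate guarantees that are free of condition numbers are recent. For linear problems, following work on noiseless regression \cite{berthier,varre}, the rate at the Kaczmarz step size was improved from $T^{-1/4}$ \cite{evron} to $T^{-1/2}$ \cite{attia} and $T^{-3/4}$ \cite{dd1}, until Derezi\'nski and Dong \cite{dd2} reached the optimal $1/T$. For smooth convex losses, Schliserman and Koren \cite{sk} then improved the bounds of \cite{attia,garrigos} to $O(\log^3T/T)$ for every fixed stable step size. The best lower bound remained $\Omega(1/T)$, and the main open problem of \cite{sk} is whether any logarithm is needed. Logarithmic losses are known to occur for non-smooth objectives \cite{harvey,ks}, but those constructions depend on the lack of smoothness. (See also \cite{prox} for stochastic subgradient and proximal point methods with constant step sizes.)

We close the gap, and it turns out that neither of its ends was the right answer.

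\begin{theorem}[Informal]
Fix any stable step size. On smooth convex losses with a common minimizer, the worst-case expected error of the $T$-th SGD iterate has order
\[
\frac{\log^3T}{T\log\log T}.
\]
For projections onto randomly selected convex sets with a common point, it has order $\log^2T/T$.
\end{theorem}

Of the four bounds in this statement, the upper bound for convex sets is due to \cite{sk}, and the other three are new. We also strengthen the main theorem of \cite{dd2} in its own setting: its constant $3$ becomes $2$, and its almost sure assumption becomes a second moment condition.

Section \ref{s:overview} formulates the problem and explains where the logarithms come from. Section \ref{s:main} states and proves the results, with the calculations for the lower bound placed in Appendix \ref{a:parts}. Section \ref{s:conclusions} discusses what remains open.

\section{From linear to convex: An overview}
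\label{s:overview}

This section sets up the problem, recalls the two closest results, and describes the new ideas informally. The proofs do not rely on the informal discussion.

\paragraph{Background and problem formulation.}
A differentiable function is $\beta$-smooth if its gradient is $\beta$-Lipschitz.

\begin{definition}\label{d:sgd}
An instance consists of convex $\beta$-smooth functions $f_1,\dots,f_N$ on $\R^n$, a point $x^*$ with $f_i\ge f_i(x^*)=0$ for all $i$, a probability distribution on $\{1,\dots,N\}$, and a starting point $x_0\ne x^*$. For $\eta\in(0,2)$, SGD draws independent indices $i_1,i_2,\dots$ from this distribution and sets
\[
x_{t+1}=x_t-\frac{\eta}{\beta}\nabla f_{i_{t+1}}(x_t).
\]
The error of a point $x$ is $F(x)=\E_i f_i(x)$.
\end{definition}

We study the worst case over all instances, in all dimensions:
\[
\Wsm(T,\eta)=\sup\frac{\E F(x_T)}{\beta\|x_0-x^*\|^2}.
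\]
Let $\Wset(T,\eta)$ be the same supremum over instances with $f_i=\frac\beta2\dist(\cdot,P_i)^2$ for closed convex sets $P_i$. For these, a step with $\eta=1$ is the projection onto $P_{i_{t+1}}$, and hyperplanes give the Kaczmarz algorithm.

\paragraph{Earlier results.}
For quadratic losses, each step multiplies $x_t-x^*$ by a random symmetric matrix $B$. The $O(1/T)$ rate comes from the following inequality, in which $\|\cdot\|_{\op\to\op}$ is the norm induced by the operator norm on symmetric matrices.

\begin{proposition}[{\cite[Theorem 3.1]{dd2}}]\label{p:dd}
If $0\preceq B\preceq I$ almost surely and $\Phi(X)=\E[BXB]$, then $\|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le 3/(T+1)$ for all $T\ge0$.
\end{proposition}

Its proof deletes one factor from a random product. Schliserman and Koren delete a block of steps instead, and their argument does not need linearity.

\begin{proposition}[{\cite[Theorem 1 and Lemma 4]{sk}}]\label{p:sk}
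For fixed $\eta\in(0,2)$, we have $\Wsm(T,\eta)=O(\log^3T/T)$. Moreover, $\E\|\nabla f_{i_{T+1}}(x_T)\|^2=O(\beta^2\|x_0-x^*\|^2\log^2T/T)$, and hence $\Wset(T,\eta)=O(\log^2T/T)$.
\end{proposition}

\begin{question}\label{q:main}
Does the $O(1/T)$ rate extend beyond quadratics? If it does not, what are the true orders of $\Wsm$ and $\Wset$?
\end{question}

\paragraph{Where do two logarithms come from?}
Scale the problem so that $\|x_0-x^*\|^2\approx T$. A typical step then has length about one. To be large at time $T$, the losses must recognize that time from the iterate alone. They can do so if each step leaves a mark on a coordinate labeled by the sampled index, since the number of marks is the time. Shrinking the marks at rate about $1/m$ when $m$ steps remain creates a constant margin in the convexity inequalities between times $T-2m$ and $T-m$. This margin lets the step length grow by a constant whenever $m$ halves, so the squared step length can reach $\log^2T$.

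The obstacle is that shrinking the marks erases the record of time. We keep rewriting the record onto new marks, gradually enough that only a fraction $O(1/\log T)$ of it is lost per halving.

\paragraph{Why is the third logarithm incomplete?}
The suffix-averaging argument of Shamir and Zhang \cite{sz} lets the error grow by one squared step length per halving, which gives $\log^3T$ in total. But two runs that differ by a small delay stay close to each other. We use this to show that such growth takes about $\log\log T$ halvings, and our construction attains this speed.

\section{Main results and their proofs}
\label{s:main}

We first state the two theorems and their consequences. We then prove the upper bound, the lower bounds, and the operator inequality, in that order.

\paragraph{Notation.}
We write $\mathcal S_n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the Loewner order, and $L=\log T$. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\eta$, and $C$ may change from line to line.

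\begin{theorem}\label{t:main}
For every $\eta\in(0,2)$ there are $c_\eta,C_\eta>0$ and $T_\eta$ such that for all $T\ge T_\eta$,
\begin{align}
c_\eta\frac{\log^3T}{T\log\log T}&\le\Wsm(T,\eta)\le C_\eta\frac{\log^3T}{T\log\log T},\label{e:smooth}\\
c_\eta\frac{\log^2T}{T}&\le\Wset(T,\eta)\le C_\eta\frac{\log^2T}{T}.\label{e:sets}
\end{align}
The lower bounds hold with uniform sampling from $(T+1)^2$ functions, and the sets in \eqref{e:sets} can be taken to be polyhedra.
\end{theorem}

\begin{theorem}\label{t:linear}
Let $G$ be a random matrix in $\mathcal S_n$ with finite second moments, and suppose that $\E[G^2]\preceq\eta\,\E[G]$ for some $\eta\in[1,2)$. Let $B=I-G$ and $\Phi(X)=\E[BXB]$. Then for all $T\ge0$,
\[
\|\Phi^T-\Phi^{T+1}\|_{\op\to\op}\le\frac{2\eta}{(2-\eta)(T+1)}.
\]
\end{theorem}

\subsection{Implications for Kaczmarz and SGD}

Theorem \ref{t:main} answers Question \ref{q:main}. Since the averaged iterate has error $O(1/T)$, by \eqref{e:sum} below and convexity, it also separates the last iterate from the average at every fixed step size.

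If $0\preceq B\preceq I$, then $G^2\preceq G$, so Theorem \ref{t:linear} with $\eta=1$ gives Proposition \ref{p:dd} with constant $2$. In general, put $H=\E G$. Then $I-\Phi(I)=2H-\E[G^2]\succeq(2-\eta)H$, and $\Phi$ preserves the Loewner order. If each step multiplies $x_t-x^*$ by an independent copy of $B$, it follows that
\begin{equation}\label{e:risk}
\E\ip{x_T-x^*}{H(x_T-x^*)}=\ip{x_0-x^*}{\Phi^T(H)(x_0-x^*)}\le\frac{2\eta\|x_0-x^*\|^2}{(2-\eta)^2(T+1)}.
\end{equation}

\begin{corollary}
Let $\eta\in[1,2)$ and $T\ge0$.
\begin{enumerate}
\item Randomized Kaczmarz for $Ax=Ax^*$, with rows $a_i$ sampled proportionally to $\|a_i\|^2$, satisfies $\E\|A(x_T-x^*)\|^2\le\frac{2}{T+1}\|A\|_F^2\|x_0-x^*\|^2$.
\item For quadratic losses in Definition \ref{d:sgd},
\[
\E F(x_T)\le\frac{\beta\|x_0-x^*\|^2}{(2-\eta)^2(T+1)}.
\]
\item The same bound holds for SGD with step size $\eta/\beta$ on the losses $\frac12\ip{a}{x-x^*}^2$, for any random vector $a$ with finite fourth moments and $\E[\|a\|^2aa^\top]\preceq\beta\,\E[aa^\top]$.
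\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{e:risk} to $G=a_ia_i^\top/\|a_i\|^2$ (with $\eta=1$), to $G=\frac\eta\beta\nabla^2f_i$, and to $G=\frac\eta\beta aa^\top$.
\end{proof}

The second part improves the factor $(2-\eta)^{-3}$ in the bound of \cite{sk} for quadratics. The third is the noiseless regression model of \cite{berthier,varre}, which is also discussed in \cite{dd2}. In that model $B$ may be unbounded, so the hypothesis of Proposition \ref{p:dd} can fail, while that of Theorem \ref{t:linear} holds.

\subsection{Proof of the upper bound}

Multiplying the losses by $\eta/\beta$, we assume here and in Section \ref{s:lower} that \emph{the step size is $1$ and the losses are $\eta$-smooth}. We also take $T$ large. For the upper bound, normalize $x^*=0$ and $\|x_0\|=1$, let SGD run forever, and set
\[
g_t=\nabla f_{i_{t+1}}(x_t),\quad F_t=\E F(x_t),\quad\sigma_t^2=\E\|g_t\|^2,\quad D(s,t)=\E\|x_t-x_s\|^2.
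\]
We use two standard inequalities for a nonnegative convex $\eta$-smooth function $f$:
\begin{equation}\label{e:coco}
\|\nabla f(x)\|^2\le2\eta f(x),\qquad\|\nabla f(x)-\nabla f(z)\|^2\le\eta\ip{\nabla f(x)-\nabla f(z)}{x-z}.
\end{equation}
The second gives $\|x_{t+1}\|^2\le\|x_t\|^2-(2-\eta)\ip{g_t}{x_t}$. Together with convexity, they yield
\begin{equation}\label{e:sum}
\sigma_t^2\le4F_t,\qquad\sum_{t\ge0}F_t\le\frac1{2-\eta}.
\end{equation}
For $s\le t$, expanding the square and using convexity gives
\begin{equation}\label{e:step}
D(s,t+1)-D(s,t)\le2(F_s-F_t)+\sigma_t^2,
\end{equation}
and therefore
\begin{equation}\label{e:disp}
D(s,t)\le2(t-s)F_s+2\sum_{j=s}^{t-1}F_j.
\end{equation}

The coupling in the next lemma and its consequence (a) are from \cite{sk}. We repeat the argument because we also need (b), which says that displacements barely change under a shift of time.

\begin{lemma}[Block deletion]\label{l:coupling}
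For all integers $t\ge s\ge T/2$ and $k\ge1$,
\[
\text{\rm(a)}\ \ \sigma_t^2\le CL^2/T,\qquad\text{\rm(b)}\ \ \big|\sqrt{D(s+k,t+k)}-\sqrt{D(s,t)}\big|\le C\sqrt{k/T}.
\]
\end{lemma}

\begin{proof}
By \eqref{e:sum} and \eqref{e:disp}, $\sum_jD(j,j+k)\le Ck$. Choose $j\le T/2$ with $D(j,j+k)\le Ck/T$. Define $\hat x_j=x_j$ and, for $t\ge j$,
\[
\hat g_t=\nabla f_{i_{t+k+1}}(\hat x_t),\qquad\hat x_{t+1}=\hat x_t-\hat g_t.
\]
The processes $(\hat x_t,\hat g_t)_{t\ge j}$ and $(x_t,g_t)_{t\ge j}$ have the same law. By \eqref{e:coco},
\[
\|x_{t+k+1}-\hat x_{t+1}\|^2\le\|x_{t+k}-\hat x_t\|^2-(2/\eta-1)\|g_{t+k}-\hat g_t\|^2.
\]
Thus $\E\|x_{t+k}-\hat x_t\|^2\le Ck/T$ for all $t\ge j$, and $\sum_{t\ge j}\E\|g_{t+k}-\hat g_t\|^2\le Ck/T$. The triangle inequality in mean square turns the first bound into (b), and the second into
\begin{equation}\label{e:lag}
\sum_{t\ge T/2}(\sigma_{t+k}-\sigma_t)^2\le Ck/T.
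\end{equation}
Fix $t\ge T/2$ and let $A_l$ be the average of $\sigma_t,\dots,\sigma_{t+2^l-1}$. Cauchy--Schwarz and \eqref{e:lag} with $k=2^l$ give $|A_{l+1}-A_l|\le C/\sqrt T$. For $l=\lceil\log_2T\rceil$, \eqref{e:sum} gives $A_l\le C/\sqrt T$. Since $A_0=\sigma_t$, (a) follows.
\end{proof}

Let $\bar F_k$ be the average of $F_{T-k+1},\dots,F_T$. To see the next step, suppose first that $D(s,t)$ depended only on $t-s$. Then \eqref{e:step} would telescope in $s$ as well as in $t$, and two suffix averages of very different lengths could be compared at the cost of a single term $\sigma_t^2$. Lemma \ref{l:coupling}(b) controls the departure from this ideal case.

\begin{lemma}[Double telescoping]\label{l:suffix}
For integers $1\le k<m\le T/2$,
\[
\bar F_k\le\bar F_m+\frac{2k}{m}\bar F_k+C\sqrt{\frac{m\bar F_m}{kT}}+\frac{CL^2}{T}.
\]
\end{lemma}

\begin{proof}
Let $T_1=T+1$ and $\mathcal I=\{T_1-m,\dots,T_1-k-1\}$. Sum \eqref{e:step} over $T_1-k\le t\le T$ and $s\in\mathcal I$. Since $\sum_{s\in\mathcal I}(\bar F_k-F_s)=m(\bar F_k-\bar F_m)$, Lemma \ref{l:coupling}(a) gives
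\begin{align*}
2km(\bar F_k-\bar F_m)\le{}&\sum_{s\in\mathcal I}\big[D(s+k,T_1)-D(s,T_1)\big]\\
&+\sum_{s\in\mathcal I}\big[D(s,T_1-k)-D(s+k,T_1)\big]+\frac{CkmL^2}{T}.
\end{align*}
After cancellation, the first sum is at most $\sum_{s=T_1-k}^{T}D(s,T_1)$, which is at most $4k^2\bar F_k$ by \eqref{e:disp}. For the second sum, use $a^2-b^2\le2a|a-b|$ for $a,b\ge0$, Lemma \ref{l:coupling}(b), and Cauchy--Schwarz. They bound it by
\[
C\sqrt{k/T}\,\Big(m\sum_{s\in\mathcal I}D(s,T_1-k)\Big)^{1/2}\le C\sqrt{k/T}\,(4m^3\bar F_m)^{1/2},
\]
where we used \eqref{e:disp} again. Divide by $2km$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{t:main}]
Take $q=\lceil L\rceil$ and $m=qk$ in Lemma \ref{l:suffix}. As $C\sqrt{q\bar F_m/T}\le\bar F_m/q+C^2q^2/T$, we get
\[
(1-2/q)\bar F_k\le(1+1/q)\bar F_{qk}+CL^2/T.
\]
Apply this for $k=1,q,\dots,q^{l-1}$, where $l=\lfloor\log_q(T/2)\rfloor\le L/\log L\le q$. The accumulated factor $\big(\frac{1+1/q}{1-2/q}\big)^l$ is bounded, and $\bar F_{q^l}\le Cq/T$ by \eqref{e:sum}. Hence
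\[
F_T=\bar F_1\le\frac{C(q+lL^2)}{T}\le\frac{CL^3}{T\log L}.
\]
For convex sets, $F_T=\sigma_T^2/(2\eta)$, so Lemma \ref{l:coupling}(a) suffices.
\end{proof}

\subsection{Lower bounds via convex interpolation}
\label{s:lower}

We prescribe the iterate for every sequence of distinct samples, and then find losses that generate these iterates. Let $N=(T+1)^2$. A \emph{history} of length $t\in\{0,\dots,T+1\}$ is a sequence $w=(w_1,\dots,w_t)$ of distinct elements of $\{1,\dots,N\}$. We extend every history to the past by $w_s=s$ for $s\le0$. The integers $w_s$ are its \emph{letters}, and $w_s$ has \emph{age} $t-s$.

Given vectors $\gamma_t\in L^2(\R)$ and vectors $p(s,t)$ in a real Hilbert space $\mathcal H$, define
\[
x(w)=\gamma_t\oplus\sum_{s\le t}e_{w_s}\otimes p(s,t)\ \in\ L^2(\R)\oplus\big(\ell^2(\mathbb Z)\otimes\mathcal H\big).
\]
Thus each letter has its own block of coordinates, and a letter drawn at time $s$ holds $p(s,t)$ at time $t$. For $t\le T$, put
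\[
\dot\gamma_t=\gamma_{t+1}-\gamma_t,\qquad\dot p(s,t)=p(s,t+1)-p(s,t),\qquad b_t=p(t+1,t+1),
\]
\[
v(w)=\dot\gamma_t\oplus\sum_{s\le t}e_{w_s}\otimes\dot p(s,t),\qquad\tilde x(w)=x(w)+v(w)/\eta.
\]
The \emph{margin} of two histories $w,w'$ of lengths $t,t'\le T$ is
\begin{equation}\label{e:margin}
S(w,w')=\ip{v(w)}{\tilde x(w')-\tilde x(w)}+\tfrac1\eta\ip{b_t}{b_{t'}-b_t}.
\end{equation}
The next lemma applies the idea of smooth convex interpolation \cite{thg} to each loss separately.

\begin{lemma}[Interpolation]\label{l:interp}
Suppose that $E_0,\dots,E_T\ge0$ and $x^*=\gamma^*\oplus0$ satisfy, for all histories $w,w'$ of lengths $t,t'\le T$,
\begin{align}
S(w,w')+E_{t'}-E_t&\ge0,\label{e:pair}\\
\ip{\dot\gamma_t}{\gamma^*}&\ge E_t+\ip{v(w)}{\tilde x(w)}+\|b_t\|^2/\eta.\label{e:anchor}
\end{align}
Then there are nonnegative convex $\eta$-smooth functions $f_1,\dots,f_N$ on a finite-dimensional space, all vanishing at $x^*$, for which SGD with uniform sampling and step size $1$, started at $x(\emptyset)$, satisfies
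\[
\E F(x_T)\ge\frac12\Big(E_T+\frac{\|b_T\|^2}{2\eta}\Big).
\]
If all $E_t$ are zero, one can take $f_i=\frac\eta2\dist(\cdot,P_i)^2$ for polyhedra $P_i$.
\end{lemma}

\begin{proof}
Work in the span of $x^*$ and the finitely many points $x(w)$. Fix $i$, and let $w,w'$ range over histories of length at most $T$ that do not contain $i$. Writing $wi$ for $w$ followed by $i$, set
\[
g_i(w)=x(w)-x(wi)=-v(w)-e_i\otimes b_t,\qquad z_i(w)=x(w)-g_i(w)/\eta,
\]
\[
\phi_i(z)=\max\Big\{0,\ \max_w\big[E_{|w|}+\ip{g_i(w)}{z-z_i(w)}\big]\Big\}.
\]
Since $i$ occurs in neither history, $\ip{g_i(w)}{z_i(w')-z_i(w)}=-S(w,w')$. So \eqref{e:pair} shows that $\phi_i(z_i(w))=E_{|w|}$ and that $g_i(w)$ is a subgradient of $\phi_i$ at $z_i(w)$. Similarly, \eqref{e:anchor} shows that $\phi_i(x^*)=0$.

Let $f_i(x)=\min_z\{\phi_i(z)+\frac\eta2\|x-z\|^2\}$. This Moreau envelope is convex and $\eta$-smooth, and its gradient is $\eta(x-z)$ for the minimizing $z$ (see \cite{bc}). It is nonnegative and vanishes at $x^*$. At $x=x(w)$ the minimizer is $z_i(w)$, because $\eta(x(w)-z_i(w))=g_i(w)$. Hence
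\[
x(w)-\nabla f_i(x(w))=x(wi),\qquad f_i(x(w))=E_{|w|}+\|g_i(w)\|^2/(2\eta).
\]
If all $E_t$ vanish, then $g_i(w)$ is an outer normal to the polyhedron $P_i=\{\phi_i=0\}$ at $z_i(w)$, so the same identities hold for $\frac\eta2\dist(\cdot,P_i)^2$.

The indices $i_1,\dots,i_{T+1}$ are distinct with probability at least $1/2$, and on that event $x_T=x(i_1,\dots,i_T)$. The claim follows from $\E F(x_T)=\E f_{i_{T+1}}(x_T)$ and $\|g_i(w)\|\ge\|b_{|w|}\|$.
\end{proof}

\paragraph{Parameters.}
Set
\[
M=T+\lceil\sqrt T\rceil,\quad m_s=M-s,\quad u_s=1+\log(M/m_s),\quad k=\lfloor T^{1/8}\rfloor,\quad\varepsilon=1/L.
\]
For $0\le t\le T$ we have $k^4\le\sqrt T\le m_t\le2T$ and $1\le u_t\le L$. Also, $u_T\ge L/2$, and $u_s\in[\frac12,L]$ for $-2k\le s\le T+1$. Two constants $C_0\ge1$ and $c\in(0,1]$ will be chosen below, and $T$ is large in terms of them and $\eta$. The notation $\Ot(\cdot)$ hides fixed powers of $L$ and constants depending on $\eta,C_0,c$. \emph{Constants written $C$ or $O(\cdot)$ do not depend on $C_0$ or $c$.}

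For two histories $w,w'$ of lengths $t,t'\le T$, abbreviate $m=m_t$, $m'=m_{t'}$, $u=u_t$, $u'=u_{t'}$, and let
\[
\delta=u'-u,\qquad y=1-e^{-|\delta|},\qquad J=e^{|\delta|/4}\,\mathbf 1\{\delta\le-1\}.
\]
Let $a_j,a_j'$ be the ages of the letter $j$ in $w,w'$, with age $\infty$ for an absent letter, and write $\bar a=\min(a,2k)$. The \emph{mismatch} between the recent parts of the two histories is
\[
\cM=k^{-3}\sum_{j\in\mathbb Z}(\bar a_j-\bar a_j')^2.
\]
We write $\err$ for any quantity that is $\Ot(|\delta|/k)$, uniformly in $w,w'$. Since $|\delta|\le(1+L)y$, any such quantity satisfies
\begin{equation}\label{e:err}
|\err|\le\varepsilon y/50\quad\text{for large }T.
\end{equation}

\paragraph{The four components.}
Fix the following smooth functions, independently of all parameters:
\begin{itemize}
\item $\chi:[0,\infty)\to[0,1]$, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$;
\item $\psi:\R\to\bC$, supported in $[0,1]$, with $\int\overline{\psi'}\psi=-\ii$ (for example, $e^{\ii z}$ times a real bump function of unit $L^2$ norm);
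\item $\varphi:\R\to\R$, equal to $0$ for $z\le-1$ and to $e^{-z/4}$ for $z\ge0$, with $\int\varphi(z)e^{-z/4}dz=-1$;
\item $\tau:\R\to\R$, odd and compactly supported, with $\tau(z)=z$ on $[-1,1]$ and $0\le\tau(z)\le z$ for $z\ge0$.
\end{itemize}
The vector $p(s,t)$ is the direct sum of three components, and $\gamma_t$, the \emph{drift}, is the fourth:
\begin{align*}
p_{\rm clock}(s,t)&=m_t^2\,\chi\big(\tfrac{t-s}{k}\big)\,\mathbf 1_{[0,\omega(m_s)]}\in L^2(\R),&&\omega(m)=M^{-\varepsilon}m^{\varepsilon-4},\\
p_{\rm tag}(s,t)&=r(u_t)\,e^{-(t-s)/k}\in\R,&&r(u)=C_0(1+cu),\\
p_{\rm loop}(s,t)&=\psi\big(\tfrac{t-s}{k}\big)\,Z(u_s),\\
\gamma_t&=\sqrt{c_1m_t}\;\varphi(u_t-\cdot)\in L^2(\R).
\end{align*}
The constant $c_1$ is supplied by Lemma \ref{l:drift}. The curve $Z$ is supplied by Lemma \ref{l:loop}. It maps $[\frac12,L]$ into a complex Hilbert space, which we regard as real by taking the real part of the inner product, and $p_{\rm loop}$ is zero when $t-s\ge k$. Only the tag is nonzero at age zero, so $\|b_t\|=r(u_{t+1})$. The margin splits as
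\[
S=S_{\rm clock}+S_{\rm tag}+S_{\rm loop}+S_{\rm drift},
\]
with the last term of \eqref{e:margin} included in $S_{\rm tag}$.

The estimates for these four terms involve antisymmetric kernels of a special form. Call a kernel on $[\frac12,L]^2$ \emph{elementary with weight $\alpha$} if it equals
\[
\alpha(u)\alpha(u')\,\kappa\big(\theta(u')-\theta(u)\big),
\]
where $\alpha,\theta$ are real functions with $C^2$ norms $\Ot(1)$, and $\kappa$ is one of
\[
\tau(z),\qquad\vartheta(z)=ze^{-|z|},\qquad\kappa_\varepsilon(z)=\sgn(z)\big(e^{-(1-\varepsilon/2)|z|}-e^{-(2-\varepsilon/2)|z|}\big).
\]
These functions are odd, so the negative of an elementary kernel is elementary with the same weight. The next four lemmas hold for all pairs $w,w'$, and are proved in Appendix \ref{a:parts}.

The clock is the source of margin between histories of different lengths.

\begin{lemma}[Clock]\label{l:clock}
There is a sum $\Omega_0$ of two elementary kernels, with weights bounded by $1$, such that
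\[
S_{\rm clock}\ge\Omega_0(u,u')+\tfrac1{50}(y^2+\varepsilon y)-C\cM+\err.
\]
\end{lemma}

The tag makes the steps long, and it pays for any mismatch between the histories.

\begin{lemma}[Tag]\label{l:tag}
With $r=r(u)$, $r'=r(u')$ and $\nu=\frac1\eta-\frac12>0$,
\[
S_{\rm tag}\ge\nu\,r(r'-r)+\tfrac1{200}\,rr'\cM+\err.
\]
\end{lemma}

The loop transfers margin between the ordered pairs $(w,w')$ and $(w',w)$.

\begin{lemma}[Loop]\label{l:loop}
Let $\Omega$ be a sum of at most five elementary kernels whose weights are bounded in absolute value by a function $\alpha_*\ge1$. There is a curve $Z$ with $\|Z(\cdot)\|\le C\alpha_*(\cdot)$ for which
\[
S_{\rm loop}\ge\Omega(u,u')-C\alpha_*(u)\alpha_*(u')\cM+\err.
\]
\end{lemma}

The drift uses up a little margin, and returns an exponentially large margin when $w'$ is much earlier than $w$.

\begin{lemma}[Drift]\label{l:drift}
There are absolute constants $c_1\in(0,1]$ and $\mu\in\R$ such that
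\[
S_{\rm drift}\ge\mu\tau(\delta)+\tfrac34c_1J-\tfrac1{100}y^2+\err.
\]
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{t:main}]
Let $\iota=1$ for \eqref{e:smooth} and $\iota=0$ for \eqref{e:sets}. Set
\[
h=12\log L,\qquad E_t=\iota\,\frac{c^2u_t^3}{3h},\qquad\lambda=C_0^2,\qquad\ell=\log(r'/r).
\]
Apply Lemma \ref{l:loop} to
\[
\Omega(u,u')=-\Omega_0(u,u')-\mu\tau(\delta)-\frac\nu\lambda\,rr'\vartheta(\lambda\ell)-\iota c^2uu'\tau(\delta/h).
\]
The third term is elementary with weight $\sqrt\nu(1+cu)$ and $\theta(u)=-\lambda\log(1+cu)$, and the fourth has weight $\iota cu$. So we may take $\alpha_*(u)=C(1+cu)$. The multiples of $\cM$ subtracted in Lemmas \ref{l:clock} and \ref{l:loop} then total at most $C_1(1+cu)(1+cu')\cM$, where $C_1\ge1$ depends only on $\eta$. Fix $C_0=\sqrt{200C_1}$, so that the tag covers them. Adding the four lemmas and using \eqref{e:err}, we obtain
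\begin{equation}\label{e:total}
S(w,w')+E_{t'}-E_t\ge\tfrac1{100}y^2+\tfrac34c_1J+Q_1+\iota c^2Q_2,
\end{equation}
where
\begin{align*}
Q_1&=\nu\,rr'\big(1-e^{-\ell}-\ell e^{-\lambda|\ell|}\big),\\
Q_2&=\frac{u'^3-u^3}{3h}-uu'\tau(\delta/h)=\frac{\delta^3}{3h}+uu'\big(\delta/h-\tau(\delta/h)\big).
\end{align*}

Suppose that $\delta\ge0$. Then $Q_2\ge0$. Since $\ell\ge0$ and $\lambda\ge1$, we also have $Q_1\ge\nu rr'(1-(1+\ell)e^{-\ell})\ge0$.

Suppose that $\delta<0$, and let $z=-\ell>0$. We have $1-e^z+ze^{-\lambda z}\ge-(e^z-1-z)-\lambda z^2$. Both $e^z-1-z$ and $z^2$ are at most $e^z+e^{-z}-2=(r-r')^2/(rr')$. Hence
\[
Q_1\ge-\nu(1+\lambda)(r-r')^2=-\nu(1+\lambda)C_0^2c^2\delta^2.
\]
The term $uu'(\delta/h-\tau(\delta/h))$ vanishes if $|\delta|\le h$. Otherwise it is at least $-L^3=-e^{h/4}\ge-J$. Thus $Q_2\ge-|\delta|^3-J$. As $\delta^2+|\delta|^3\le C(y^2+J)$ for $\delta<0$, we conclude that
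\[
Q_1+\iota c^2Q_2\ge-C_2c^2(y^2+J),
\]
with $C_2$ depending only on $\eta$. Fix $c\in(0,1]$ so that $C_2c^2\le\min(\frac1{100},\frac34c_1)$. Then \eqref{e:total} is nonnegative in both cases, which proves \eqref{e:pair}. From now on, all constants depend only on $\eta$.

For \eqref{e:anchor}, take $\gamma^*=-C_3\sqrt M\,\mathbf 1_{[-1,0]}$. Since $\varphi(z)=e^{-z/4}$ for $z\ge0$, we have $\ip{\gamma_t}{\mathbf 1_{[-1,0]}}=c_2m_t^{3/4}M^{-1/4}$ for an absolute constant $c_2>0$. Therefore
\[
\ip{\dot\gamma_t}{\gamma^*}=C_3c_2M^{1/4}\big(m^{3/4}-(m-1)^{3/4}\big)\ge\tfrac34C_3c_2\,e^{(u-1)/4}.
\]
Each of the four proofs in Appendix \ref{a:parts} also shows that its component contributes at most $C$ to $\ip{v(w)}{\tilde x(w)}$. So the right side of \eqref{e:anchor} is at most $Cu^3$, and \eqref{e:anchor} holds for a large enough constant $C_3$.

At time zero, the squared norm of the clock is at most $M^4\sum_{a\ge0}\omega(M+a)=O(M)$. The drift and $x^*$ also have squared norm $O(M)$, while the tag and the loop have squared norm $\Ot(k)$. Thus $\|x_0-x^*\|^2=O(T)$. Finally, $u_T\ge L/2$, so Lemma \ref{l:interp} gives $\E F(x_T)\ge c^2L^3/(48h)$ when $\iota=1$. When $\iota=0$, it gives an instance of polyhedra with $\E F(x_T)\ge c^2L^2/(16\eta)$.
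\end{proof}

\subsection{The operator bound via complex analysis}

As in \cite{dd2}, we apply Cauchy's estimate to a polynomial that is bounded on a circle. There, the polynomial is a product of matrices along one sample path. Here it is a power of the averaged operator, which is why a moment condition is enough.

\begin{proof}[Proof of Theorem \ref{t:linear}]
Extend $\Phi$ to all complex matrices. Let $H=\E G$, which is positive semidefinite by the hypothesis, and let $\Psi=\mathrm{Id}-\Phi$, so that $\Psi(X)=HX+XH-\E[GXG]$. Put $\varrho=\frac{2-\eta}{2\eta}$ and fix $z\in\bC$ with $|z-1|=\varrho$. Let $\zeta=z\pm\sqrt{z-z^2}$, with a fair random sign independent of $G$. Then
\[
\E\zeta=\E\zeta^2=z,\qquad\E|\zeta|^2=|z|^2+\varrho|z|.
\]
For $Y=I-\zeta G$, it follows that $(\mathrm{Id}-z\Psi)(X)=\E[YXY]$ and
\[
\E[Y^*Y]=\E[YY^*]\preceq I-\big(2\re z-\eta\E|\zeta|^2\big)H.
\]
Using $2\re z=|z|^2+1-\varrho^2$, $\eta\ge1$ and $|z|\le1+\varrho$, we find
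\[
2\re z-\eta\E|\zeta|^2=1-\varrho^2-(\eta-1)|z|^2-\eta\varrho|z|\ge(1+\varrho)(2-\eta-2\eta\varrho)=0.
\]
So for unit vectors $a,b\in\bC^n$, Cauchy--Schwarz gives
\[
|a^*\E[YXY]b|\le\|X\|_\op\big(\E\|Y^*a\|^2\,\E\|Yb\|^2\big)^{1/2}\le\|X\|_\op.
\]
Thus $\mathrm{Id}-z\Psi$ is a contraction, and the polynomial $z\mapsto a^*(\mathrm{Id}-z\Psi)^{T+1}(X)\,b$ is bounded by $\|X\|_\op$ on the circle $|z-1|=\varrho$. Its derivative at $z=1$ is $-(T+1)\,a^*(\Phi^T-\Phi^{T+1})(X)\,b$. By Cauchy's estimate, this has modulus at most $\|X\|_\op/\varrho$.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

At a fixed step size, the last iterate has three different worst-case rates: $1/T$ for linear equations, $\log^2T/T$ for convex sets, and $\log^3T/(T\log\log T)$ for smooth convex losses with a common minimizer. Two questions help to place this in context.

\paragraph{What does it say about averaging?}
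For linear equations, \cite{dd2} shows that averaging the iterates does not improve the worst-case order of the error. Theorem \ref{t:main} shows that it does improve the order as soon as hyperplanes are replaced by polyhedra.

\paragraph{What remains open?}
Our hard instances depend on $T$ and have large dimension, so they do not determine the rate in a fixed dimension. We have not determined how the constants in Theorem \ref{t:main} depend on $\eta$, nor whether the constant $2$ in the case $\eta=1$ of Theorem \ref{t:linear} is close to optimal.

\appendix

\section{Margins of the four components}
\label{a:parts}

Here we prove Lemmas \ref{l:clock}--\ref{l:drift}, using the notation of Section \ref{s:lower}.

\subsection{Preliminaries}

Within each proof, $p$ denotes the component under discussion, $\tilde p=p+\dot p/\eta$, and $\Pi(w,w')$ is the contribution of that component to $\ip{v(w)}{\tilde x(w')}$. Its margin is $\Pi(w,w')-\Pi(w,w)$, apart from the extra term in the tag. For the clock, tag and loop,
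\[
\Pi(w,w')=\sum_j\ip{\dot p(t-a_j,t)}{\tilde p(t'-a_j',t')},
\]
where the sum is over the letters common to both histories. To obtain errors proportional to $|\delta|$, we will treat $u'\in[1,u_T]$ as a real variable, with $m'=Me^{1-u'}\ge k^4$, and estimate derivatives in $u'$.

The following lemma compares an arbitrary pairing of ages with the pairing that preserves age. We write $\Delta_1,\Delta_2$ for forward differences in the two arguments.

\begin{lemma}[Matching]\label{l:match}
Let $\Gamma(a,a')$ be a real function of two nonnegative integers, extended by zero when an argument is $\infty$. Suppose that $\Gamma(a,a')=0$ when $\min(a,a')\ge k$, that $|\Gamma|\le B/k$ everywhere, and that $|\Delta_1\Delta_2\Gamma(a,a')|\le B/k^3$ for $a,a'<2k$. Then
\[
\Big|\sum_j\Gamma(a_j,a_j')-\sum_{a<k}\Gamma(a,a)\Big|\le3B\cM.
\]
\end{lemma}

\begin{proof}
We may restrict the sum to the finitely many letters with $\min(a_j,a_j')<2k$. Over these letters, the lists $(\bar a_j)$ and $(\bar a_j')$ are rearrangements of one another: each contains $0,\dots,2k-1$ once, and its other entries equal $2k$.

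Replacing $(a_j,a_j')$ by $(\bar a_j,\bar a_j')$ changes $\Gamma$ only if one age is below $k$ and the other exceeds $2k$. In that case the change is at most $2B/k\le2B(\bar a_j-\bar a_j')^2/k^3$.

Next, let $\Theta(a)=\sum_{l<a}\Delta_2\Gamma(l,l)$. For $a,a'\le2k$,
\[
\Gamma(a,a')-\Gamma(a,a)-\Theta(a')+\Theta(a)=\pm\sum_{l=\min(a,a')}^{\max(a,a')-1}\big[\Delta_2\Gamma(a,l)-\Delta_2\Gamma(l,l)\big],
\]
and the right side has absolute value at most $B(a-a')^2/k^3$. Sum this over the pairs $(\bar a_j,\bar a_j')$. The terms involving $\Theta$ cancel, and $\sum_j\Gamma(\bar a_j,\bar a_j)=\sum_{a<k}\Gamma(a,a)$.
\end{proof}

\subsection{Proof of Lemma \ref{l:clock}}

\paragraph{Reduction to equal ages.}
Let $d=(2m-1)/m^2$, and define $d'$ likewise from $m'$. Both are $O(k^{-4})$. Let $\chi_1(z)=k(\chi(z+1/k)-\chi(z))$ and $\chi_2=\chi+\chi_1/(\eta k)$. These functions have $C^1$ norm $O(1)$, and they equal $\chi'$ and $\chi$, respectively, up to $O(1/k)$. By direct substitution,
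\begin{align*}
\dot p(t-a,t)&=m^2(-d+U_a)\,\mathbf 1_{[0,\omega(m+a)]},\\
\tilde p(t'-a,t')&=m'^2(1-d'/\eta+V_a)\,\mathbf 1_{[0,\omega(m'+a)]},
\end{align*}
where
\[
U_a=\tfrac1k\chi_1(\tfrac ak)+d\big(1-\chi(\tfrac{a+1}k)\big),\qquad V_a=\chi_2(\tfrac ak)-1+\tfrac{d'}\eta\big(1-\chi(\tfrac{a+1}k)\big).
\]
Both $U_a$ and $V_a$ vanish for $a\ge k$. Put
\[
W(a,a')=(mm')^2\,\omega\big(\max(m+a,m'+a')\big),\qquad W_0=W(0,0),\qquad\bar m=\max(m,m').
\]
Then $0\le W\le W_0\le1$, and
\begin{gather*}
\ip{\dot p(t-a,t)}{\tilde p(t'-a',t')}=-d(1-d'/\eta)W(a,a')+\Gamma(a,a'),\\
\Gamma(a,a')=W(a,a')\big[U_a(1-d'/\eta+V_{a'})-dV_{a'}\big].
\end{gather*}

If $m\ge m'$, then $W(a,a')\le W(a,a)$. Otherwise, $W(a,a')\le W(a',a')$. Distinct letters of a history have distinct ages, so in both cases the sum of $W(a_j,a_j')$ over common letters is at most $\sum_{a\ge0}W(a,a)$.

The function $\Gamma$ is $O(1/k)$ and vanishes when both ages are at least $k$. For $a,a'\le2k$, we have $W(a,a')=W_0+O(k^{-3})$, and so
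\[
\Gamma(a,a')=\tfrac1kW_0\,\chi_1(a/k)\chi_2(a'/k)+O(k^{-4}).
\]
Hence Lemma \ref{l:match} applies with $B=O(1)$. We conclude that $\Pi(w,w')\ge G(u')-C\cM$ and $\Pi(w,w)=G(u)$, where
\[
G(u')=-d(1-d'/\eta)\sum_{a\ge0}W(a,a)+\sum_{a<k}\Gamma(a,a).
\]

\paragraph{Evaluating the sums.}
We have $W(a,a)=W_0\,g(a/\bar m)$ with $g(z)=(1+z)^{\varepsilon-4}$. The Riemann sum $\bar m^{-1}\sum_ag(a/\bar m)$ equals $1/(3-\varepsilon)+O(1/\bar m)$. Its derivative in $\log\bar m$ is a Riemann sum for $-\int_0^\infty(zg)'dz=0$, and is therefore $O(1/\bar m)$. Both estimates hold because the integrands have bounded total variation. Moreover, $k^{-1}\sum_{a<k}\chi_1(a/k)\chi_2(a/k)=\int_0^1\chi'\chi+O(1/k)=\frac12+O(1/k)$. Finally, $\Gamma(a,a)/W_0$ depends on $u'$ only through $a/\bar m$ and $d'$, whose derivatives are $O(k^{-3})$ for $a<k$. Thus
\[
G(u')=-\frac{2W_0\bar m}{(3-\varepsilon)m}(1+\epsilon_1)+W_0\big(\tfrac12+\epsilon_2\big),
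\]
where $\epsilon_1,\epsilon_2$ are continuous in $u'$, and they and their derivatives for $u'\ne u$ are $O(1/k)$. The functions $W_0$ and $W_0\bar m/m$ are at most $1$. On either side of $u$, each is a constant times a power of $m'$ with bounded exponent, so their derivatives in $u'$ are $O(1)$. It follows that $\Pi(w,w)=O(1)$ and
\[
G(u')-G(u)=A(u,u)-A(u,u')+\err,\qquad A(u,u')=W_0\Big(\frac{2\bar m}{(3-\varepsilon)m}-\frac12\Big).
\]

\paragraph{Symmetric and antisymmetric parts.}
Let $q=e^{-|\delta|}=1-y$ and $\rho(u)=e^{-\varepsilon(u-1)/2}$. Then
\[
W_0=(\bar m/M)^\varepsilon q^2=\rho(u)\rho(u')\,q^{2-\varepsilon/2},\qquad A(u,u)=\frac{1+\varepsilon}{2(3-\varepsilon)}\rho(u)^2.
\]
The part of $A(u,u)-A(u,u')$ that is antisymmetric in $(u,u')$ is
\[
\Omega_0(u,u')=\frac{1+\varepsilon}{4(3-\varepsilon)}\,\tau\big(\rho(u)^2-\rho(u')^2\big)+\frac{\rho(u)\rho(u')}{3-\varepsilon}\,\kappa_\varepsilon(\delta).
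\]
Inserting $\tau$ changes nothing here, because its argument lies in $[-1,1]$. Both terms are elementary, with weights at most $1$. The symmetric part is
\[
\frac{(\bar m/M)^\varepsilon}{2(3-\varepsilon)}\Big[\frac{1+\varepsilon}2(1+q^\varepsilon)-2q+(1-\varepsilon)q^2\Big],
\]
and the bracket equals $y^2+\varepsilon(1-q^2)-\frac{1+\varepsilon}2(1-q^\varepsilon)$. The power series of $1-(1-y)^\varepsilon$ begins with $\varepsilon y$, and its coefficients are nonnegative and sum to $1$. Hence $1-q^\varepsilon\le\varepsilon y+(1-\varepsilon)y^2$. Since $1-q^2\ge y$, the bracket is at least
\[
\tfrac12y^2+\tfrac{1-\varepsilon}2\,\varepsilon y\ge\tfrac13(y^2+\varepsilon y).
\]
The prefactor is at least $1/(6e)$, because $\varepsilon=1/L$ and $u,u'\le L$. As $18e<50$, the lemma follows.\qed

\subsection{Proof of Lemma \ref{l:tag}}

Write $r_t=r(u_t)$, $d_t=r_t-e^{-1/k}r_{t+1}$ and $\tilde r_t=r_t-d_t/\eta$. Let $\zeta(w)=\sum_{a\ge0}e^{-a/k}e_{w_{t-a}}$. The tag components of $v(w)$ and $\tilde x(w)$ are $-d_t\zeta(w)$ and $\tilde r_t\zeta(w)$. The squared norm $\|\zeta(w)\|^2=k/2+O(1)$ is the same for all histories, so
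\[
S_{\rm tag}=-d_t\|\zeta(w)\|^2(\tilde r_{t'}-\tilde r_t)+\tfrac1\eta r_{t+1}(r_{t'+1}-r_{t+1})+\tfrac12d_t\tilde r_{t'}\|\zeta(w)-\zeta(w')\|^2.
\]
The quantity $r_{t+1}-r_t=C_0c\log\frac m{m-1}$ and its derivative in $u$ are $\Ot(k^{-4})$. Hence $kd_t$, $\tilde r_t$ and $r_{t+1}$ all equal $r+\Ot(1/k)$, while $\tilde r_{t'}-\tilde r_t$ and $r_{t'+1}-r_{t+1}$ both equal $r'-r+\err$. Since $r'-r=C_0c\delta$, the first two terms add up to $\nu r(r'-r)+\err$.

For the third term, $|e^{-a/k}-e^{-a'/k}|\ge e^{-2}|\bar a-\bar a'|/k$ for all ages, including $\infty$. Thus $\|\zeta(w)-\zeta(w')\|^2\ge e^{-4}k\cM$. As $r,r'\ge1$ and $e^{-4}/2>1/200$, the third term is at least $rr'\cM/200$ for large $T$. Note also that $\Pi(w,w)=-d_t\tilde r_t\|\zeta(w)\|^2\le0$.\qed

\subsection{Proof of Lemma \ref{l:loop}}

\paragraph{Constructing the curve.}
Each of the three functions $\kappa$ has a Fourier representation $\kappa(z)=\int_0^\infty\hat\kappa(\xi)\sin(\xi z)\,d\xi$ with $|\hat\kappa(\xi)|\le C(1+\xi)^{-3}$. For $\tau$, this follows from smoothness and compact support. For the other two,
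\[
\hat\vartheta(\xi)=\frac{4\xi}{\pi(1+\xi^2)^2},\qquad\hat\kappa_\varepsilon(\xi)=\frac{2\xi}{\pi}\Big(\frac1{(1-\varepsilon/2)^2+\xi^2}-\frac1{(2-\varepsilon/2)^2+\xi^2}\Big).
\]
To an elementary kernel, associate the curve in $L^2((0,\infty);\bC)$ whose value at $u$ is
\[
\xi\mapsto\alpha(u)\,|\hat\kappa(\xi)|^{1/2}\exp\big(\ii\sgn(\hat\kappa(\xi))\,\xi\,\theta(u)\big).
\]
Let $Z$ be the direct sum of these curves over the terms of $\Omega$. Let $K(u,u')$ be the complex inner product of $Z(u)$ and $Z(u')$, conjugate-linear in the first argument. Then $\im K=\Omega$ and $\|Z(u)\|\le C\alpha_*(u)$. Since $\int(1+\xi)^{3/2}|\hat\kappa(\xi)|\,d\xi\le C$, we may differentiate under the integral. This shows that $K$ and $\nabla K$ are $\Ot(1)$, and that $\nabla K$ is H\"older continuous with exponent $1/2$ and constant $\Ot(1)$.

\paragraph{Estimating the margin.}
Let $\psi_1(z)=k(\psi(z+1/k)-\psi(z))$ and $\psi_2=\psi+\psi_1/(\eta k)$. These have $C^1$ norm $O(1)$ and vanish for $z\ge1$. We have $\Pi(w,w')=\sum_j\Gamma(a_j,a_j')$, where
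\[
\Gamma(a,a')=\tfrac1k\re\Big[\overline{\psi_1(a/k)}\,\psi_2(a'/k)\,K(u_{t-a},u_{t'-a'})\Big],
\]
read as zero unless both ages are below $k$. For $a\le2k$, we have $u_{t-a}=u-\log(1+a/m)=u+O(k^{-3})$, and similarly for $t'$. So for $a,a'\le2k$,
\[
\Gamma(a,a')=\tfrac1k\re\Big[\overline{\psi_1(a/k)}\,\psi_2(a'/k)\,K(u,u')\Big]+\Ot(k^{-4}).
\]
For large $T$, Lemma \ref{l:match} therefore applies with $B=C(1+|K(u,u')|)\le C\alpha_*(u)\alpha_*(u')$. Writing $G(u')=\sum_{a<k}\Gamma(a,a)$, we get
\[
S_{\rm loop}\ge G(u')-G(u)-C\alpha_*(u)\alpha_*(u')\cM.
\]
The derivative of $u'-\log(1+a/m')$ in $u'$ is $m'/(m'+a)=1+O(k^{-3})$. Also,
\[
\frac1k\sum_{a<k}\overline{\psi_1(a/k)}\,\psi_2(a/k)=\int\overline{\psi'}\psi+O(1/k)=-\ii+O(1/k).
\]
By the H\"older continuity of $\nabla K$,
\[
\partial_{u'}G(u')=\re\big[-\ii\,\partial_{u'}K(u,u')\big]+\Ot(1/k)=\partial_{u'}\Omega(u,u')+\Ot(1/k).
\]
Integrating from $u$ to $u'$ and using $\Omega(u,u)=0$ gives $G(u')-G(u)=\Omega(u,u')+\err$. Finally, $K(u,u)$ is real, so $\Pi(w,w)=G(u)=\Ot(1/k)$.\qed

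\subsection{Proof of Lemma \ref{l:drift}}

The curve $u\mapsto\varphi_u=\varphi(u-\cdot)$ is smooth in $L^2(\R)$, and each of its derivatives has constant norm. Let $\Lambda(\delta)=\ip{\varphi_u}{\varphi_{u+\delta}}$. This function is smooth and even, and the choice of $\varphi$ gives $\Lambda(\delta)=-e^{-|\delta|/4}$ for $|\delta|\ge1$.

Put $Y_u=\partial_u\varphi_u-\frac12\varphi_u$. Taylor's formula gives, with errors measured in $L^2(\R)$,
\[
\dot\gamma_t=\sqrt{c_1/m}\,\big(Y_u+O(1/m)\big),\qquad\partial_{u'}\big(\gamma_{t'}+\dot\gamma_{t'}/\eta\big)=\sqrt{c_1m'}\,\big(Y_{u'}+O(1/m')\big).
\]
The first formula shows that $\Pi(w,w)=O(1)$. Since $\sqrt{m'/m}\le2T^{1/4}$, the inner product of the two displayed vectors is $c_1e^{-\delta/2}\ip{Y_u}{Y_{u'}}+O(T^{-1/4})$. Integrating in $u'$, we obtain $S_{\rm drift}=c_1R(\delta)+\err$, where
\[
R(\delta)=\ip{Y_u}{e^{-\delta/2}\varphi_{u'}-\varphi_u}=\tfrac12\Lambda(0)-e^{-\delta/2}\big(\Lambda'(\delta)+\tfrac12\Lambda(\delta)\big).
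\]
The function $R$ is smooth, $R(0)=0$, and
\[
R(\delta)=\tfrac12\Lambda(0)+\tfrac34e^{|\delta|/4}\quad(\delta\le-1),\qquad R(\delta)=\tfrac12\Lambda(0)+\tfrac14e^{-3\delta/4}\quad(\delta\ge1).
\]
For $|\delta|\le1$, we have $R(\delta)-R'(0)\tau(\delta)=O(\delta^2)=O(y^2)$. For $|\delta|\ge1$, the function $\tau$ is bounded and $y\ge1-1/e$. Since $\Lambda(0)>0$, there is therefore an absolute constant $C_4\ge1$ such that
\[
R(\delta)\ge R'(0)\tau(\delta)+\tfrac34J-C_4y^2\quad\text{for all }\delta.
\]
Take $c_1=1/(100C_4)$ and $\mu=c_1R'(0)$.\qed

\end{document}
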